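# Differentially Private Releases for Regressions Specified Later: A Square Law and a Sharp Threshold for Valid Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A data curator usually publishes once, before knowing which regressions others will run. We determine how accurately a single release under $\mu$-Gaussian differential privacy can serve such analyses. For every class of queries, the worst-case error on one query, given a release from $n$ records, is at least a constant times the uniform deviation of a non-private sample of size $(n\mu)^2$. For every class generated by a dictionary of features with bounded coefficients, clipped aggregation with Gaussian noise attains this bound up to an absolute constant, for all $1/n\le\mu\le1$. We then consider regression on $s$-smooth transformations of $d$ covariates with an arbitrary distribution on the cube. If $s>d/4$, one multiscale release of noisy bin aggregates reproduces the non-private estimator to $o_p(n^{-1/2})$ and gives valid confidence intervals. If $s\le d/4$, no private release reproduces it uniformly to that accuracy, and if $s<d/4$ even root-$n$ consistency is impossible. Least squares on synthetic data requires $s\ge d/2$.

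## 1 Introduction

Social science data are reused long after they are collected. Later users transform covariates, link area-level variables, and fit models that the curator did not anticipate. Under differential privacy (DP), each return to the confidential data costs privacy budget, so one release should support as many of these analyses as possible.

Lin, Slavković and Bhoomireddy (2025) proposed BinAgg, which publishes noisy counts and sums over bins of the covariate space. These summaries give confidence intervals (CIs) for a linear model, as well as a synthetic dataset. The authors suggest using the same release for other models. They also note that ordinary regression on the synthetic records does not reproduce their corrected estimator. This raises a basic question: *which regressions, unknown to the curator, admit valid and efficient inference from one private release?*

Existing theory for smooth queries controls the largest error over a whole class. For $s$-smooth functions of $d$ variables, that error is $n^{-\min(1,s/d)}$ up to logarithms (Ding, He and Zhu, 2026a). It falls below the sampling error only when $s>d/2$. An analyst who reports one regression needs less: the release must be accurate for that regression, whichever one it is. We show that this requirement has a different answer.

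**Main Contributions.** (1) We prove a square law: the optimal per-query error is of the same order as the uniform deviation of $(n\mu)^2$ independent observations. The lower bound holds for all classes and all mechanisms. The upper bound holds for all dictionary classes, with no logarithmic factor and no large-sample condition; see Algorithm 1 and Theorem 2. (2) We give a binning–aggregation release that supports linear and generalized linear regression on any $s$-smooth features, with the non-private asymptotic variance, whenever $s>d/4$. The curator knows neither the model nor $s$; see Algorithm 2 and Theorem 3. (3) We show that $d/4$ is optimal, even for a correctly specified Gaussian linear model and under approximate DP; see Theorem 4.

### 1.1 Related Work

Wang, Ying and Zhang (2014) formulated the minimax per-query problem and found its order for a general class of statistical queries. McGregor et al. (2010) proved a related lower bound for two-party inner products.

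For a given workload, Nikolov, Talwar and Zhang (2013) gave mechanisms that are optimal up to polylogarithmic factors, and Błasiok et al. (2019) obtained optimal sample complexity at constant average error. Edmonds, Nikolov and Ullman (2020) proved the optimality of factorization mechanisms for sufficiently large samples, and of approximate factorization in the non-interactive local model. Algorithm 1 is an approximate factorization mechanism. What is new, to our knowledge, is the formula for its error and its optimality among all central mechanisms at every sample size.

Uniform accuracy for smooth queries was studied by Wang et al. (2016) and Ding, He and Zhu (2026a,b). The last of these also adds noise to multiscale coefficients. Balog, Tolstikhin and Schölkopf (2018) released points with possibly negative weights. Abowd et al. (2021) showed that nonnegative weights increase per-query error, and Raskhodnikova et al. (2021) proved lower bounds for private sampling. Proposition 2, included for comparison, carries this phenomenon over to regression.

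Our lower bound differentiates along a family of distributions, as fingerprinting arguments do (Dwork et al., 2015). It uses the paired sign perturbations of Paninski (2008) and a cancellation similar to the chi-square contraction of Acharya, Canonne and Tyagi (2020). Our upper bound uses Huber's (1981) joint location and scale criterion, and an estimate for sums of the kind found in Klass (1980).

## 2 Preliminaries

### 2.1 Differential Privacy

Datasets are neighbors if they differ by adding or removing one record. A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(M(D)\in S)\le e^\varepsilon\mathbb P(M(D')\in S)+\delta$ for all neighbors and all events $S$. It is $\mu$-Gaussian DP ($\mu$-GDP) if testing $M(D)$ against $M(D')$ is at least as hard as testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$. We use three facts from Dong, Roth and Su (2022).

* **(F1)** Adding $\mathcal N(0,\Delta^2I/\mu^2)$ to a statistic of Euclidean sensitivity $\Delta$ is $\mu$-GDP. Under composition, the squared parameters add.
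* **(F2)** If $D$ and $D'$ are $q$ steps apart, their output laws are a common post-processing of $\mathcal N(0,1)$ and $\mathcal N(q\mu,1)$. Hence $\chi^2(M(D')\,\|\,M(D))\le e^{q^2\mu^2}-1$.
* **(F3)** For fixed $\mu$, $\mu$-GDP implies $(\varepsilon,n^{-2})$-DP with $\varepsilon=O(\sqrt{\log n})$.

The number $n$ is a public tuning parameter. Privacy is required for datasets of every size, and accuracy for datasets of size $n$.

### 2.2 Queries Specified after the Release

Let $\mathcal F$ be a uniformly bounded class of measurable functions on a record space $\mathcal Z$. Write $Pf=\int f\,dP$, and let $P_n$ be the empirical distribution of $D\in\mathcal Z^n$. The curator publishes $R=M(D)$. An analyst holding $f\in\mathcal F$ computes an answer $T(f,R)$. Any randomness used by the analyst is included in $R$.

**Definition 1 (Per-query error).**
$$\mathcal E_{n,\mu}(\mathcal F)=\inf_{M,T}\ \sup_{D\in\mathcal Z^n}\ \sup_{f\in\mathcal F}\ \Big(\mathbb E\big[T(f,M(D))-P_nf\big]^2\Big)^{1/2},$$
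where $M$ ranges over all $\mu$-GDP mechanisms.

The query may thus depend on the population, or even on the data, but not on the privacy noise.

**Definition 2 (Uniform deviation).**
$$U_K(\mathcal F)=\sup_P\ \mathbb E\sup_{f\in\mathcal F}|P_Kf-Pf|,$$
where $P$ ranges over finitely supported distributions and $P_K$ is the empirical distribution of $K$ independent draws from $P$.

This is the rate in the uniform law of large numbers. By Jensen's inequality it is nonincreasing in $K$.

**Definition 3 (Dictionary class).** A dictionary class is a class
$$\Big\{\sum_{j=1}^p c_ju_j:\ |c_j|\le1\Big\}$$
generated by bounded measurable features $u_1,\dots,u_p$, or a limit of such classes in the Hausdorff distance induced by the supremum norm.

The features may overlap, be linearly dependent, and have any scales. Taking limits allows coefficients in any zonoid, which includes ellipsoids and $\ell_q$ balls with $q\ge2$ (Bolker, 1969). It also covers Hölder balls in their wavelet norm.

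For $s=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$, the Hölder norm $\|f\|_s$ on $[0,1]^d$ is the maximum of the supremum norms of the derivatives of order at most $k$ and the $\alpha$-Hölder constants of those of order $k$. We write $[t]_\lambda$ for $t$ clipped to $[-\lambda,\lambda]$. Throughout, $1/n\le\mu\le1$.

## 3 Methodology

### 3.1 Clipped Aggregation

For $\lambda\ge0$, define the scaled Huber function
$$H_\lambda(t)=\max_{|b|\le1}\Big(bt-\frac{\lambda b^2}{2}\Big)=\frac{[t]_\lambda^2}{2\lambda}+\big|t-[t]_\lambda\big|,\tag{1}$$
with $0/0=0$. It is jointly convex and continuous in $(t,\lambda)$. The two terms on the right will measure sensitivity and clipping bias.

> **Algorithm 1: Clipped Aggregation**
>
> **Input:** records $z_i$, features $u_1,\dots,u_p$, budget $\mu$. Set $K=\lceil(n\mu)^2\rceil$.
>
> 1. Without using the data, choose centers $|a_j|\le\|u_j\|_\infty$ and radii $0\le\lambda_j\le8K\|u_j\|_\infty$ to minimize $A+A'$, where
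> $$A=\sup_z\sum_jH_{\lambda_j}(u_j(z)-a_j),\qquad A'=\frac1{2K}\sum_j\lambda_j.$$
> 2. With independent noises, compute
> $$S_j=\sum_i[u_j(z_i)-a_j]_{\lambda_j}+\mathcal N(0,2A\lambda_j/\mu^2).$$
>
> **Output:** $S_1,\dots,S_p$. The answer to $\sum_jc_ju_j$ is $\sum_jc_j(a_j+S_j/n)$.

One convex program therefore sets both the clipping bounds and the allocation of the privacy budget.

### 3.2 Multiscale Binning–Aggregation

Now let the records be $(x,y)\in[0,1]^d\times\mathbb R$. At level $j$, partition the cube into $2^{jd}$ dyadic bins. Put $r=\lceil d/2\rceil$, and place in each bin a rescaled copy of a fixed interior tensor grid of $(r+1)^d$ nodes. Let $G_j$ be the set of nodes at level $j$.

For $v\in G_j$, let $L_{j,v}$ be its Lagrange polynomial, of degree $r$ in each coordinate, extended by zero outside its bin. The number $\Lambda=\sup_x\sum_{v\in G_j}L_{j,v}(x)^2$ depends only on $d$. Define the interpolation operators $\Pi_jf=\sum_{v\in G_j}f(v)L_{j,v}$ and $\Pi_{-1}=0$.

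> **Algorithm 2: Multiscale Binning–Aggregation**
>
> **Input:** records $(x_i,y_i)$, response bound $B$, budget $\mu$.
>
> 1. Set $J=\lfloor(2/d)\log_2(n\mu)\rfloor$ and $\mu_j=\mu/\big(2+2\min(j,J-j)\big)$.
> 2. For $0\le j\le J$, $v\in G_j$ and $l\in\{0,1,2\}$, compute with independent noises
> $$S^{(l)}_{j,v}=\sum_iL_{j,v}(x_i)\,[y_i]_B^{\,l}+\mathcal N\big(0,3\Lambda B^{2l}/\mu_j^2\big).$$
>
> **Output:** all $S^{(l)}_{j,v}$. The estimate of $P_n(y^lf(x))$ is
> $$T_l(f)=\frac1n\sum_{j=0}^J\sum_{v\in G_j}(f-\Pi_{j-1}f)(v)\,S^{(l)}_{j,v}.$$

**Remark on Empty Bins.** The finest level has about $(n\mu)^2$ bins, so for fixed $\mu$ almost all of them are empty. Unlike BinAgg, the algorithm discards none of them and keeps negative values. A single bin is almost pure noise, but the noise cancels when the analyst sums over bins.

## 4 Theoretical Results

This section gives the privacy guarantees, the square law, and the consequences for inference. The proofs are in the Appendix.

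### 4.1 Privacy Guarantees

**Theorem 1 (Privacy).** *Algorithms 1 and 2 are $\mu$-GDP.*

### 4.2 The Square Law

**Theorem 2 (Square Law).** *Let $1/n\le\mu\le1$ and $K=\lceil(n\mu)^2\rceil$. Every dictionary class satisfies*
$$\frac1{140}\,U_K(\mathcal F)\ \le\ \mathcal E_{n,\mu}(\mathcal F)\ \le\ 21\,U_K(\mathcal F).$$
*The lower bound holds for every class $\mathcal F$. For a finite dictionary, Algorithm 1 attains the upper bound.*

For dictionary classes, no adaptive partition, iterative method or generative model can improve the worst-case error of one round of noisy sums by more than a constant factor.

**Corollary 1 (Fourth-Root Criterion).** *Fix $\mu$ and a dictionary class $\mathcal F$.*

1. *We have $\mathcal E_{n,\mu}(\mathcal F)=o(n^{-1/2})$ if and only if $U_K(\mathcal F)=o(K^{-1/4})$.*
2. *Some $\mu$-GDP release from $n$ independent draws estimates $Pf$ with root mean squared error $O(n^{-1/2})$, uniformly in $P$ and $f$, if and only if $U_K(\mathcal F)=O(K^{-1/4})$.*

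*Both conditions are necessary for every class.*

For example, suppose each record lies in one of $m\ge2$ areas, and an analyst later links an arbitrary area-level variable with values in $[-1,1]$. Then $U_K\asymp\min(1,\sqrt{m/K})$, and the optimal error is of order $\min(1,\sqrt m/(n\mu))$. It is negligible against $n^{-1/2}$ exactly when $m=o(n\mu^2)$. It tends to zero exactly when $m=o(n^2\mu^2)$.

The upper bound needs some restriction on the class. For the $n^3$ coordinate functions on $\{\pm1\}^{n^3}$ and $\mu=1$, we have $U_K\to0$, while fingerprinting keeps the error bounded away from zero (Bun, Ullman and Vadhan, 2014).

### 4.3 Statistical Inference

Let $\rho_n=(n\mu)^{-\min(1,2s/d)}$, multiplied by $\log^{3/2}(en\mu)$ when $s=d/2$.

**Proposition 1 (Smooth Queries).** *For every dataset, every $s>0$ and $l\in\{0,1,2\}$, Algorithm 2 satisfies*
$$\Big(\mathbb E\big[T_l(f)-P_n([y]_B^{\,l}f)\big]^2\Big)^{1/2}\le C_{s,d}\,\|f\|_s\,B^l\rho_n .$$
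*For $s\ne d/2$, the unit Hölder ball has $\mathcal E_{n,\mu}\asymp\rho_n$, with constants depending on $s$ and $d$.*

Suppose now that the records are independent draws from $P$, with $\mathbb Ee^{c|y|}<\infty$ for some $c>0$. The analyst chooses features $\phi:[0,1]^d\to\mathbb R^p$, whose coordinates have finite $\|\cdot\|_s$, and an infinitely differentiable mean function $g$ with $g'>0$. This covers linear, logistic and Poisson regression.

Assume that $P(\phi\phi^\top)$ is nonsingular, and that $P[\phi\,(y-g(\phi^\top b))]=0$ has a root $\beta$ in the interior of a closed cube $\Theta$ chosen by the analyst. The model may be misspecified. Let $\hat\beta$ be the non-private estimator, which solves the same equation under $P_n$. Its asymptotic covariance is $\Sigma=V^{-1}WV^{-1}$, where
$$V=P[\phi\phi^\top g'(\phi^\top\beta)],\qquad W=P[\phi\phi^\top(y-g(\phi^\top\beta))^2].$$
Applying $T_l$ entrywise, the analyst computes
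$$\tilde\beta\in\arg\min_{b\in\Theta}\big\|T_1(\phi)-T_0\big(\phi\,g(\phi^\top b)\big)\big\|$$
and $\tilde\Sigma=\tilde V^{-1}\tilde W\tilde V^{-1}$. Here, with $\tilde g=g(\phi^\top\tilde\beta)$,
$$\tilde V=T_0\big(\phi\phi^\top g'(\phi^\top\tilde\beta)\big),\qquad \tilde W=T_2(\phi\phi^\top)-2T_1(\phi\phi^\top\tilde g)+T_0(\phi\phi^\top\tilde g^2).$$

**Theorem 3 (Asymptotic Normality).** *Fix $\mu$, and run Algorithm 2 with $B=\log^2n$. Then*
$$\|\tilde\beta-\hat\beta\|=O_p(\rho_n\log^2n)\qquad\text{and}\qquad\tilde\Sigma\xrightarrow{p}\Sigma.$$
*The first bound is uniform over models with common bounds on $\|\phi\|_s$, the exponential moment, the least eigenvalue of $P(\phi\phi^\top)$, and the distance from $\beta$ to the boundary of $\Theta$. If $s>d/4$, then*
$$\sqrt n(\tilde\beta-\hat\beta)\xrightarrow{p}0\qquad\text{and}\qquad\sqrt n(\tilde\beta-\beta)\xrightarrow{d}\mathcal N(0,\Sigma).$$
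*In that case $\tilde\beta_j\pm z_{\alpha/2}(\tilde\Sigma_{jj}/n)^{1/2}$ is an asymptotic $(1-\alpha)$ CI whenever $\Sigma_{jj}>0$.*

For the converse, call a model *simple* if $y=\beta\phi(x)+\xi$, where $\phi$ is scalar, $\|\phi-1\|_s\le1/2$, $\beta\in[1/2,2]$, and $\xi\sim\mathcal N(0,1)$ is independent of $x$. Simple models satisfy the assumptions of Theorem 3 with common bounds.

**Theorem 4 (Sharpness of the Threshold).** *Consider any sequence of mechanisms that are $\mu$-GDP with $\mu$ fixed, or $(\varepsilon,\delta)$-DP with $\varepsilon$ fixed and $\delta=o(1/n)$. Let $\tilde\beta$ be any function of the release and of $\phi$.*

1. *There is $c>0$, depending only on $s$, $d$ and $\mu$ or $\varepsilon$, such that for all large $n$ some simple model with covariate density at most $8^d$ has*
$$\mathbb P\big(|\tilde\beta-\beta|\ge c\,n^{-2s/d}\big)\ge1/3.$$
*The same statement holds with $\hat\beta$ in place of $\beta$.*
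2. *If $s<d/4$, there is a simple model, not depending on $n$, under which $\sqrt n(\tilde\beta-\beta)$ is not bounded in probability.*

Thus one release can reproduce $s$-smooth regressions uniformly to $o_p(n^{-1/2})$ **if and only if $s>d/4$**. Synthetic records analyzed as if they were real do not reach this threshold.

**Proposition 2 (Comparison with Synthetic Data).** *Fix $\mu$, and let $1\le B=n^{o(1)}$. Suppose a $\mu$-GDP mechanism outputs a probability measure $\nu$ on $[0,1]^d\times[-B,B]$, such as a synthetic dataset of any size. For all large $n$ there is a simple model in which the least squares estimate $\nu(\phi y)/\nu(\phi^2)$ has error at least $n^{-s/d-o(1)}$ with probability at least $1/3$.*

## 5 Discussion

Noisy aggregates support efficient inference on $s$-smooth features in every dimension below $4s$, while least squares on synthetic records fails above $2s$. The two differ, for instance, for Lipschitz features of three covariates and for twice differentiable features of five to seven. This is a reason to publish the unrounded aggregates alongside any synthetic dataset.

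The results have limits. The analysis must not be tailored to the realized noise. Because that noise is Gaussian, selecting among $m$ queries listed in advance costs only a factor of order $\sqrt{\log m}$, but unrestricted selection brings back the uniform rates. Algorithm 2 publishes about $(n\mu)^2$ numbers, its constants grow quickly with $d$, and we have not evaluated it numerically. Characterizing the per-query error outside dictionary classes remains open.

## References

Abowd, J. et al. (2021). An uncertainty principle is a price of privacy-preserving microdata. *NeurIPS*.

Acharya, J., Canonne, C. and Tyagi, H. (2020). Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Trans. Inform. Theory* 66.

Balog, M., Tolstikhin, I. and Schölkopf, B. (2018). Differentially private database release via kernel mean embeddings. *ICML*.

Błasiok, J., Bun, M., Nikolov, A. and Steinke, T. (2019). Towards instance-optimal private query release. *SODA*.

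Bolker, E. (1969). A class of convex bodies. *Trans. Amer. Math. Soc.* 145.

Bun, M., Ullman, J. and Vadhan, S. (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.

Ding, R., He, Y. and Zhu, Y. (2026a). Minimax optimal differentially private synthetic data for smooth queries. arXiv:2602.01607.

Ding, R., He, Y. and Zhu, Y. (2026b). Differentially private synthetic data via generalized moment matching. arXiv:2610.30196.

Dong, J., Roth, A. and Su, W. (2022). Gaussian differential privacy. *J. R. Stat. Soc. B* 84.

Dwork, C., Smith, A., Steinke, T., Ullman, J. and Vadhan, S. (2015). Robust traceability from trace amounts. *FOCS*.

Edmonds, A., Nikolov, A. and Ullman, J. (2020). The power of factorization mechanisms in local and central differential privacy. *STOC*.

Huber, P. (1981). *Robust Statistics*. Wiley.

Klass, M. (1980). Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions. *Ann. Probab.* 8.

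Lin, S., Slavković, A. and Bhoomireddy, D. R. (2025). Differentially private linear regression and synthetic data generation with statistical guarantees. arXiv:2510.16974.

McGregor, A., Mironov, I., Pitassi, T., Reingold, O., Talwar, K. and Vadhan, S. (2010). The limits of two-party differential privacy. *FOCS*.

Nikolov, A., Talwar, K. and Zhang, L. (2013). The geometry of differential privacy: The sparse and approximate cases. *STOC*.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* 54.

Raskhodnikova, S., Sivakumar, S., Smith, A. and Swanberg, M. (2021). Differentially private sampling from distributions. *NeurIPS*.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8.

van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, W., Ying, L. and Zhang, J. (2014). A minimax distortion view of differentially private query release. arXiv:1402.3384.

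Wang, Z. et al. (2016). Differentially private data releasing for smooth queries. *J. Mach. Learn. Res.* 17.

## Appendix

### A. Two Lemmas

Fix distributions $Q_k^+,Q_k^-$ on $\mathcal Z$ for $k=1,\dots,K$. For $\sigma\in\{\pm1\}^K$ and $\theta\in[-1,1]$, let
$$P_{\theta,\sigma}=\frac1K\sum_{k=1}^K\Big(\frac{1+\theta\sigma_k}2\,Q_k^++\frac{1-\theta\sigma_k}2\,Q_k^-\Big).$$
Under $\mathbb E_\theta$, the vector $\sigma$ is uniform, $D\sim P_{\theta,\sigma}^n$, and $R\sim M(D)$. The first lemma says that when $K\gg n^2$, even an analyst who knows $\sigma$ cannot learn $\theta$ from $R$.

**Lemma 1.** *Let $T=T(\sigma,R)$ have bounded conditional second moment given $(\sigma,D)$, and put $\kappa=n\sqrt{K+n^2}/K$.*

1. *Suppose $\chi^2(M(D')\|M(D))\le\chi^2$ whenever $D,D'\in\mathcal Z^n$ differ in one entry, and $\mathbb E_\theta\operatorname{Var}(T\mid\sigma,D)\le\eta^2$ for all $\theta$. Then $|\mathbb E_1T-\mathbb E_{-1}T|\le2\kappa\chi\eta$.*
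2. *Suppose $M$ is $(\varepsilon,\delta)$-DP under replacement of one entry, and $0\le T\le1$. Then $|\mathbb E_1T-\mathbb E_{-1}T|\le2\kappa\sinh\varepsilon+4n\delta$.*

*Proof.* Write $M_D$ for the law of $M(D)$. Let $M^\pm_{i,k}$ be the output law when entry $i$ of $D$ is redrawn from $Q_k^\pm$, and set $L_{i,k}=(M^+_{i,k}-M^-_{i,k})/2$. This signed measure has total mass zero. It depends on $D$ but not on $\sigma$.

The function $h(\theta)=\mathbb E_\theta T$ is a polynomial, and the product rule gives
$$h'(\theta)=\frac1K\sum_{i=1}^n\mathbb E_\theta\sum_{k=1}^K\sigma_k\int T(\sigma,r)\,L_{i,k}(dr).\tag{2}$$

Generate each record by first drawing its label $k$ uniformly, and let $I$ be the set of labels drawn. Then $|I|\le n$. Given $D$, the labels and $(\sigma_k)_{k\in I}$, the remaining signs are independent and uniform. Hence, if $\ell_k\in L^2(M_D)$ depend only on $D$ and have norm at most $b$,
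$$\mathbb E_\theta\Big[\Big\|\sum_k\sigma_k\ell_k\Big\|^2\ \Big|\ D,\text{labels}\Big]\le\Big(\sum_{k\in I}\|\ell_k\|\Big)^2+\sum_{k\notin I}\|\ell_k\|^2\le(n^2+K)b^2.\tag{3}$$

For part 1, fix $i$ and take $\ell_k=dL_{i,k}/dM_D$. Convexity of the chi-square divergence and the triangle inequality give $\|\ell_k\|\le\chi$. Since $L_{i,k}$ has mass zero, we may subtract $\mathbb E(T\mid\sigma,D)$ from $T$ in (2). Cauchy–Schwarz and (3) then give $|h'|\le\kappa\chi\eta$.

For part 2, take densities with respect to a common dominating measure. Clip the density of $M^\pm_{i,k}$ to lie between $e^{-\varepsilon}$ and $e^\varepsilon$ times that of $M_D$. By privacy, this changes it by at most $2\delta$ in $L^1$. So $L_{i,k}$ equals $\ell_kM_D$, with $|\ell_k|\le\sinh\varepsilon$, plus a measure of total absolute mass at most $2\delta$. Now (2) and (3) give $|h'|\le\kappa\sinh\varepsilon+2n\delta$.

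In both cases, integrate over $\theta\in[-1,1]$. ∎

**Lemma 2.** *Let $X$ be bounded, and let $\bar X_K$ be the mean of $K$ independent copies. Put $\alpha=\mathbb E|\bar X_K-\mathbb EX|$ and $\lambda=4K\alpha$. Then*
$$\mathbb EH_\lambda(X-\mathbb EX)+\frac\lambda{2K}\le12\alpha.$$

*Proof.* If $\alpha=0$, then $X$ is constant and the claim is trivial. Otherwise let $Y=X-X'$, with $X'$ an independent copy. Its characteristic function $\psi$ takes values in $[0,1]$. A sum $S$ of $K$ independent copies of $Y$ satisfies $\mathbb E|S|\le2K\alpha=\lambda/2$.

For $0\le t\le1/\lambda$ we have $1-\psi(t)^K=\mathbb E(1-\cos tS)\le t\,\mathbb E|S|\le1/2$. On this range, therefore,
$$1-\psi^K\ge K(1-\psi)\psi^{K-1}\ge K(1-\psi)/2.$$
We use the identity $|x|=\frac2\pi\int_0^\infty(1-\cos tx)\,t^{-2}dt$ and the bound $(1-\cos u)/u^2\ge1/3$ on $(0,2]$. They give
$$2K\alpha\ge\mathbb E|S|\ge\frac K\pi\,\mathbb E\int_0^{1/\lambda}\frac{1-\cos tY}{t^2}\,dt\ge\frac K{3\pi}\,\mathbb E\min\Big(\frac{Y^2}\lambda,2|Y|\Big)\ge\frac{2K}{3\pi}\,\mathbb EH_\lambda(Y).$$
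By Jensen's inequality, $\mathbb EH_\lambda(X-\mathbb EX)\le\mathbb EH_\lambda(Y)\le3\pi\alpha$. Finally, $\lambda/(2K)=2\alpha$ and $3\pi+2<12$. ∎

### B. Proofs

**Proof of Theorem 1.** In Algorithm 1, coordinates with $\lambda_j=0$ vanish. Divide the others by $\sqrt{\lambda_j}$. By (1), one record then contributes a vector of squared norm at most $2A$, and the noise has variance $2A/\mu^2$ in each coordinate. So (F1) applies.

In Algorithm 2, the vector for a given pair $(j,l)$ has sensitivity at most $\sqrt\Lambda B^l$, so its release is $(\mu_j/\sqrt3)$-GDP. The squared parameters sum to $\sum_j\mu_j^2\le\pi^2\mu^2/12<\mu^2$. ∎

**Proof of Theorem 2 (upper bound).** First take a finite dictionary, and set
$$\Gamma(P;a,\lambda)=\sum_j\Big(PH_{\lambda_j}(u_j-a_j)+\frac{\lambda_j}{2K}\Big).$$
This is continuous and convex in $(a,\lambda)$ on the compact box of Algorithm 1. It is affine in the finitely supported distribution $P$, and continuous in total variation. Its supremum over $P$ is $A+A'$. Sion's (1958) minimax theorem gives
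$$\min_{a,\lambda}(A+A')=\sup_P\min_{a,\lambda}\Gamma(P;a,\lambda).$$
For fixed $P$, apply Lemma 2 to each feature. The resulting centers and radii lie in the box, and so
$$\min_{a,\lambda}\Gamma(P;a,\lambda)\le12\sum_j\mathbb E|P_Ku_j-Pu_j|=12\,\mathbb E\sup_{f\in\mathcal F}|P_Kf-Pf|.$$
Hence $A+A'\le12U_K$ at the minimizer.

By (1), the bias of any answer is at most $A$. Since $K\le2(n\mu)^2$, its variance is at most $2A\sum_j\lambda_j/(n\mu)^2\le8AA'$. The mean squared error is therefore at most $A^2+8AA'\le3(A+A')^2$, and $12\sqrt3<21$.

If two classes are at Hausdorff distance less than $t$, their values of $\mathcal E_{n,\mu}$ differ by at most $t$, and their values of $U_K$ by at most $2t$. The bound therefore passes to limits. ∎

**Proof of Theorem 2 (lower bound).** We may assume $\mathcal F=-\mathcal F$, since symmetrizing the class changes neither side. Let $(M,T)$ have worst-case root mean squared error $\eta$.

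*Step 1: reduction to constant privacy.* Put $q=\lfloor1/\mu\rfloor$ and $m=\lfloor n/q\rfloor$. Then $qm\ge n/2$ and $1\le m\le2n\mu\le2\sqrt K$. Define $M'$ on $\mathcal Z^m$ by repeating each record $q$ times, adding $n-qm$ copies of a fixed record $z_0$, and running $M$. The answer
$$T'(f,R)=\frac{nT(f,R)-(n-qm)f(z_0)}{qm}$$
estimates $P_mf$ with root mean squared error at most $2\eta$. Replacing one input record takes $2q$ steps. By (F2), $M'$ satisfies the condition of Lemma 1(1) with $\chi=\sqrt{e^4-1}<7.35$.

*Step 2: the hard family.* Fix points $z_k^+,z_k^-$ for $k\le K$, and let
$$\Delta=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1K\sum_k\sigma_k\big(f(z_k^+)-f(z_k^-)\big).$$
By symmetrization with a second sample, $U_K$ is at most the supremum of $\Delta$ over these points. Let $Q_k^\pm$ be the point mass at $z_k^\pm$. For each $\sigma$, choose $f_\sigma$ within $t>0$ of the inner supremum. Then
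$$\mathbb E_\sigma\big(P_{1,\sigma}f_\sigma-P_{-1,\sigma}f_\sigma\big)\ge\Delta-t.$$

*Step 3: comparison.* Apply Lemma 1(1) to $M'$ and the statistic $T'(f_\sigma,R)$, with sample size $m$. Here $\kappa\le2\sqrt5$, and the conditional variance is at most $(2\eta)^2$. Also, $\mathbb E_\theta T'$ is within $2\eta$ of $\mathbb E_\sigma P_{\theta,\sigma}f_\sigma$. Therefore
$$\Delta-t\le4\eta+2\cdot2\sqrt5\cdot7.35\cdot2\eta\le140\eta.$$
Let $t\to0$ and take the supremum over the points. ∎

**Proof of Corollary 1.** Part 1 follows from Theorem 2, because $U_K$ is monotone and consecutive values of $\lceil(n\mu)^2\rceil$ have ratio tending to one. Sufficiency in part 2 follows by adding the sampling error $O(n^{-1/2})$.

For necessity in part 2, suppose the root mean squared error about $Pf$ is at most $\eta$ for all $P$ and $f$. Repeat Steps 2 and 3 with $M$ itself and $K=n^2$, restricting $\mathcal Z$ to the finitely many points used. Now $\kappa=\sqrt2$ and $\chi<7.35$. The bias is at most $\eta$, and the averaged conditional variance is at most $\eta^2$. This gives $U_{n^2}\le23\eta$, and monotonicity finishes the proof. ∎

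**Proof of Proposition 1.** Since $r+1>d/2$, it suffices to prove the upper bound for $s\le r+1$. Interpolation reproduces the Taylor polynomial on each bin, and its supremum operator norm does not depend on the level. Hence
$$\|f-\Pi_jf\|_\infty\le C\|f\|_s2^{-js}\qquad(j\ge-1).$$
Because $\Pi_j\Pi_{j-1}=\Pi_{j-1}$,
$$\sum_{v\in G_j}(f-\Pi_{j-1}f)(v)L_{j,v}=\Pi_jf-\Pi_{j-1}f.$$
Summing over $j$ gives $\mathbb ET_l(f)=P_n([y]_B^{\,l}\,\Pi_Jf)$. The bias is thus at most $C\|f\|_sB^l2^{-Js}\le C\|f\|_sB^l\rho_n$.

The variance is at most
$$\frac{C\|f\|_s^2B^{2l}}{(n\mu)^2}\sum_{j=0}^J\big(1+\min(j,J-j)\big)^2\,2^{j(d-2s)}.$$
The sum is $O(2^{J(d-2s)})$ if $s<d/2$, $O((J+1)^3)$ if $s=d/2$, and $O(1)$ if $s>d/2$. Since $2^{Jd}\asymp(n\mu)^2$, the upper bound follows.

For the lower bound, partition the cube into between $2K$ and $2^{d+1}K$ equal cubes, and let $P$ be uniform on their centers. A sample of size $K$ misses at least half of the centers. Bumps of height $cK^{-s/d}$ at the missed centers form a function in the Hölder ball, so $U_K\ge cK^{-s/d}/2$. A two-point distribution gives $U_K\ge cK^{-1/2}$. Now apply Theorem 2. ∎

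**Proof of Theorem 3.** By the exponential moment, no response is clipped with probability tending to one.

Let $E_l(f)=T_l(f)-P_n([y]_B^{\,l}f)$. This is a finite linear combination of values of $f$, so it commutes with differentiation in a parameter. Each function $f_b$ used to compute $\tilde\beta$, $\tilde V$ and $\tilde W$ is a product of coordinates of $\phi$ and a smooth function of $\phi^\top b$. Its $b$-derivatives up to order $p$ have $\|\cdot\|_s$ bounded on $\Theta$. The Sobolev inequality on $\Theta$ and Proposition 1 give
$$\mathbb E\sup_{b\in\Theta}|E_l(f_b)|^2\le C\sum_{|\alpha|\le p}\int_\Theta\mathbb E\,|E_l(\partial_b^\alpha f_b)|^2\,db\le CB^{2l}\rho_n^2.\tag{4}$$

Write $\Psi_n(b)=P_n[\phi\,(y-g(\phi^\top b))]$ and $\tilde\Psi(b)=T_1(\phi)-T_0(\phi\,g(\phi^\top b))$. By (4),
$$\Delta_n:=\sup_\Theta\|\tilde\Psi-\Psi_n\|=O_p(B\rho_n).$$
For some $c_0>0$, with probability tending to one, the Jacobian of $\Psi_n$ is at most $-c_0I$ throughout $\Theta$. Thus $\Psi_n$ is the gradient of a strongly concave function. Since $\Psi_n(\beta)=O_p(n^{-1/2})$, its root $\hat\beta$ lies in $\Theta$ with probability tending to one. On these events,
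$$c_0\|\tilde\beta-\hat\beta\|\le\|\Psi_n(\tilde\beta)\|\le\|\tilde\Psi(\tilde\beta)\|+\Delta_n\le\|\tilde\Psi(\hat\beta)\|+\Delta_n\le2\Delta_n.$$
This proves the first bound. Each step is uniform under the stated common bounds.

Since $B^2\rho_n\to0$, (4) shows that $\tilde V$ and $\tilde W$ differ by $o_p(1)$ from their empirical counterparts evaluated at $\tilde\beta$. Those converge to $V$ and $W$, by the law of large numbers and consistency of $\tilde\beta$.

Finally, $\sqrt n(\hat\beta-\beta)\xrightarrow{d}\mathcal N(0,\Sigma)$ by the classical theory of smooth estimating equations (van der Vaart, 1998, Chapter 5). When $s>d/4$ we have $\sqrt nB\rho_n\to0$, and Slutsky's theorem gives the remaining claims. ∎

**Proof of Theorem 4.** *Construction.* Fix a smooth function $w$, compactly supported in $(0,1)^d$, with $|w|\le1$. Let it equal $1$ on $C^+=[1/8,2/8]^d$ and $-1$ on $C^-=[5/8,6/8]^d$.

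Divide the cube into $K=N^d$ equal cells. Let $w_k$ and $C_k^\pm$ be the rescaled copies of $w$ and $C^\pm$ in cell $k$. Put
$$f_\sigma=\gamma\sum_k\sigma_kw_k,\qquad\phi_\sigma=1+f_\sigma,\qquad\gamma=c_1N^{-s}.$$
The supports are disjoint, so a small $c_1=c_1(s,d)$ ensures $\|f_\sigma\|_s\le1/2$ for all $\sigma$ and $N$.

Let $Q_k^\pm$ be uniform on $C_k^\pm$. For $\tau=\pm1$, draw $x\sim P_{\tau,\sigma}$ and, independently, $y=1+\xi$. Then $x$ has density at most $8^d$, and $\phi_\sigma(x)=1+\tau\gamma$ almost surely. This is a simple model with regressor $\phi_\sigma$, in which
$$\beta=\frac1{1+\tau\gamma},\qquad\hat\beta=\frac{\bar y}{1+\tau\gamma}.$$

Condition on the responses. As a function of the covariates, the mechanism is $2\mu$-GDP or $(2\varepsilon,(1+e^\varepsilon)\delta)$-DP under replacement. If $K\ge Ln^2$ with $L\ge1$, then $\kappa\le\sqrt{2/L}$. By Lemma 1, there is a constant $L$ such that, for all large $n$, every test $T(\sigma,R)\in\{0,1\}$ satisfies
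$$|\mathbb E_1T-\mathbb E_{-1}T|\le1/5.\tag{5}$$
So if $\tau$ is uniform, any guess of $\tau$ is wrong with probability at least $2/5$. This bound does not depend on the choice of the $Q_k^\pm$.

*Part 1.* Take $N=\lceil(Ln^2)^{1/d}\rceil$, so that $\gamma\asymp n^{-2s/d}$. The target is $\omega/(1+\tau\gamma)$, with $\omega=1$ for $\beta$ and $\omega=\bar y$ for $\hat\beta$. Guess $\tau=1$ when $\tilde\beta<\omega$, and $\tau=-1$ otherwise.

If $\omega\ge1/2$, an estimation error below $\gamma/3$ makes this guess correct. Averaged over $(\tau,\sigma)$, the error is therefore at least $\gamma/3$ with probability at least $\frac25\mathbb P(\omega\ge1/2)$. This exceeds $1/3$ for large $n$, and some $(\tau,\sigma)$ does at least as badly as the average.

*Part 2.* Use the construction at resolutions $N_1<N_2<\cdots$, where $8N_j$ divides $N_{j+1}$. Take independent uniform signs $(\tau_j,\sigma^j)$ at each stage, and heights $\gamma_j=c_1N_j^{-s}$.

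Generate $x$ recursively. Choose a stage-1 cell $k$ uniformly, and move to its subcube $C_k^{\tau_1\sigma^1_k}$. Choose a stage-2 cell uniformly inside that subcube, and continue in the same way. The nested cubes shrink to a point $x$. Set
$$\phi=1+\sum_{j\ge1}2^{-j}f_{\sigma^j},\qquad y=1+\xi.$$
This is a simple model with $\beta=\big(1+\sum_j2^{-j}\tau_j\gamma_j\big)^{-1}$.

Fix $j$. Condition on the signs at all other stages, and on the stage-$j$ signs of cells that cannot be reached. The law of $x$ then has the form $P_{\tau_j,\sigma^j}$ over $K_j=8^{-d(j-1)}N_j^d$ cells, with $Q_k^\pm$ determined by the later stages. The two possible values of $\beta$ differ by at least $\frac89\,2^{-j}\gamma_j$.

Apply (5) at $n_j=\lfloor\sqrt{K_j/L}\rfloor$, comparing $\tilde\beta$ with the midpoint of these two values. The error is at least $t_j=2^{-j}\gamma_j/3$ with probability at least $2/5$, averaged over the signs. Since $s<d/4$, we can let $N_j$ grow so fast that $\sqrt{n_j}\,t_j\to\infty$. By the reverse Fatou lemma, some fixed choice of all the signs has
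$$\limsup_j\ \mathbb P\big(|\tilde\beta_{n_j}-\beta|\ge t_j\big)\ge2/5.$$
This proves the claim. ∎

**Proof of Proposition 2.** By (F2) and (F3), the mechanism is $(\varepsilon,n^{-2})$-DP under replacement, with $e^\varepsilon=n^{o(1)}$. Use the construction above with $\tau=1$, uniform $\sigma$, and $N=\lceil(LnBe^\varepsilon)^{1/d}\rceil$ for a large constant $L$. Then $\gamma=n^{-s/d-o(1)}$.

Let $O$ be the union of the occupied cells. If record $i$ is replaced by a fixed record, the output becomes independent of the cell of $x_i$, which is uniform. Privacy therefore gives
$$\mathbb E\nu(O)\le n\big(e^\varepsilon/K+n^{-2}\big).$$
For large $n$, Markov's inequality yields $\nu(O)\le20/(LB)$ with probability at least $0.9$.

Let $\sigma^*$ agree with $\sigma$ on the occupied cells and with $-\sigma$ elsewhere. Then $(\sigma^*,D,\nu)$ has the same law as $(\sigma,D,\nu)$. The regressors $\phi_{\sigma^*}$ and $\phi_{-\sigma}$ take values in $[1/2,3/2]$. They differ only on $O$, and there by at most $2\gamma$. Writing $b(\phi)=\nu(\phi y)/\nu(\phi^2)$, we obtain on the event above, for $L$ large enough,
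$$|b(\phi_{\sigma^*})-b(\phi_{-\sigma})|\le CB\gamma\,\nu(O)\le\gamma.$$

The true coefficients for $\phi_\sigma$ and $\phi_{-\sigma}$ are $1/(1+\gamma)$ and $1/(1-\gamma)$, which differ by at least $2\gamma$. Using the equality in law,
$$\mathbb P\Big(\Big|b(\phi_\sigma)-\frac1{1+\gamma}\Big|\ge\frac\gamma2\Big)+\mathbb P\Big(\Big|b(\phi_{-\sigma})-\frac1{1-\gamma}\Big|\ge\frac\gamma2\Big)\ge0.9.$$
Hence, for some fixed $\sigma$, one of these two simple models has error at least $\gamma/2$ with probability at least $0.45$. ∎
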